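# Estimation of Monge Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared distances between points $x_1,\dots,x_n\in\mathbb R^d$ form a Monge matrix exactly when no two increments $x_{i+1}-x_i$ make an obtuse angle. This condition is a rotation-invariant form of monotonicity. We ask how accurately such points can be recovered from Gaussian noise, and determine the minimax risk within a factor $O(\log 2d)$ for all parameters, and within a constant factor in wide ranges. As $n$ grows, the risk passes through the rates $\sqrt{d/n}$, $d^2/n$ and $d^{5/6}n^{-2/3}(\log n)^{-1/6}$. Block averaging and a semidefinite program attain them. By contrast, monotonicity with respect to any known acute cone allows the rate $d^{2/3}n^{-2/3}\log 2d$. We also determine, up to a logarithm, the cost of not knowing the order of the points.

## 1. Introduction

We call a matrix $X\in\mathbb R^{n\times d}$ with rows $x_1,\dots,x_n$ a *Monge curve* if
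$$\langle x_{i+1}-x_i,\;x_{j+1}-x_j\rangle\ge 0\qquad\text{for all } i,j\in[n-1].\tag{1}$$
With $D\in\mathbb R^{(n-1)\times n}$ the first-difference matrix, this reads $DXX^\top D^\top\ge0$ entrywise. Equivalently, the Gram matrix $XX^\top$ is anti-Monge, or the matrix of squared distances is Monge. A *pre-Monge curve* is a Monge curve whose rows have been permuted.

Hütter, Mao, Rigollet and Robeva [9, Section 1.1] use these configurations to motivate the Monge property as a shape constraint. They go on to estimate Monge and pre-Monge matrices whose entries are corrupted by noise. In the geometric setting, however, it is natural to measure the points rather than their inner products. We therefore study the model
$$Y=X^*+\sigma Z,\tag{2}$$
where $X^*$ is a Monge curve and $Z$ has i.i.d. $\mathcal N(0,1)$ entries. How much does the Monge property of the distances help in recovering the points?

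### 1.1 Geometric interpretation

For $d=1$, condition (1) says that the sequence is monotone. In general it says that the increments lie in some *acute* convex cone, that is, a cone in which all inner products are nonnegative. Orthants, Lorentz cones and the positive semidefinite cone are examples. Thus (2) is isotonic regression with respect to an ordering cone that is itself unknown.

The diameter of a Monge curve is $\|x_n-x_1\|$. Its square equals $\|DXX^\top D^\top\|_1$, the variation that governs the rates in [9]. A curve of diameter $L$ can have length $\sqrt d\,L$, as a staircase along the $d$ axes shows.

The scalar rate $(\sigma^2L/n)^{2/3}$ suggests two guesses for the dependence on $d$. Summing it over $d$ monotone coordinates gives a factor $d^{2/3}$. Inserting the length $\sqrt d\,L$ and the total variance $\sigma^2d$ gives a factor $d$. In high dimension, neither guess is correct.

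### 1.2 Our contribution

Let $\mathcal C_L$ be the set of Monge curves in $\mathbb R^{n\times d}$ of diameter at most $L$. Define the minimax risk and the signal-to-noise ratio by
$$\mathcal R=\inf_{\hat X}\sup_{X^*\in\mathcal C_L}\frac1n\mathbb E\|\hat X-X^*\|_F^2,\qquad s=\frac{nL^2}{\sigma^2d}.$$
The results of Section 2 show that $\mathcal R$ is, up to constants, the minimum of $\sigma^2d$ and the following rate. In the last line, the constants depend on $\varepsilon>0$.

| Regime | Rate |
|---|---|
| $s\le1$ | $\sigma^2d/n$ |
| $1\le s\le d^2$ | $\sigma L\sqrt{d/n}$ |
| $d^2\le s\le d^{5/2}/\sqrt{\log 2d}$ | $\sigma^2d^2/n$ |
| $s\ge d^{5/2+\varepsilon}$ and $\log(e+s)\le d/\log^6(2d)$ | $d^{5/6}\,(\sigma^2L/n)^{2/3}\,\log^{-1/6}(e+s)$ |

In the third regime the risk does not depend on $L$. In the fourth it carries a negative power of the logarithm, which lowers the factor $d^{5/6}$ towards $d^{2/3}$ as $s$ becomes exponential in $d$.

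Outside these ranges our bounds do not match exactly. They differ by $O(\log^{1/3}2d)$ for $s\le d^3$, and by $O(\log 2d)$ in general.

Although $\mathcal C_L$ is not convex, these upper bounds are attained in polynomial time. Section 2.2 shows that every known acute cone permits the factor $d^{2/3}\log 2d$, so ignorance of the cone costs a power of the dimension. Section 3 treats pre-Monge curves, and Section 4 contains the proofs.

### 1.3 Related work

**Monge matrices.** Rates for Monge matrices under entrywise noise were obtained in [9] and, without permutations, by Fang, Guntuboyina and Sen [7]. They do not yield rates for (2): the noise in $YY^\top$ is quadratic in $Z$, and our loss concerns a square root of the Gram matrix. Luo and Yang [12] show that acute cones are exactly those whose chains generate Monge transport costs. Their results are deterministic.

**Isotonic regression and seriation.** The case $d=1$ is classical [17]. Flammarion, Mao and Rigollet [8] and Pilliat, Carpentier and Verzelen [14] estimate matrices with monotone columns and permuted rows, which corresponds to a known orthant. Lim, Nam and Sohn [11] fit curves that are coordinatewise monotone after an unknown rotation. Monge curves have increasing chords, a property studied in metric geometry [6]. We know of no earlier risk bounds for the full class (1).

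**Techniques.** Our estimator drops a rank constraint, as in semidefinite approaches to sensor localization [2]. It is a projection in the Bures–Wasserstein distance [1]. To obtain the sharp logarithm, we test the constraints (1) against a nonnegative kernel with a controlled expansion. This idea comes from the linear programming bound for spherical codes [5].

**Notation.** Throughout, $n\ge2$. The symbols $\lesssim$ and $\asymp$ hide universal constants, unless a subscript indicates a dependence. Minimum and maximum are written $\wedge$ and $\vee$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Between matrices, $\ge$ is entrywise and $\succeq$ is the semidefinite order. A matrix with $d$ columns is padded with zero columns when it is added to, or paired with, a wider one.

## 2. Monge curve estimation

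### 2.1 Minimax rates of estimation

We use two estimators. The first, $\hat X^{\sf avg}$, averages the rows of $Y$ over $n\wedge\lceil1+\sqrt s\,\rceil$ consecutive blocks of nearly equal size. The second is defined by
$$(\hat X^{\sf sdp},\hat\Gamma)\in\operatorname*{argmin}_{X,\Gamma}\Big\{\operatorname{Tr}\Gamma-2\langle Y,X\rangle:\ \Gamma\succeq XX^\top,\ D\Gamma D^\top\ge0,\ \|D\Gamma D^\top\|_1\le L^2\Big\}.\tag{3}$$
By Schur complements, this is a semidefinite program. It fits a Monge curve that may leave $\mathbb R^d$, and returns the projection of that curve onto $\mathbb R^d$. Set
$$\ell=d\wedge\log(e+s).$$

**Theorem 1.** *Let $X^*\in\mathcal C_L$ in model (2). Then*
$$\frac1n\mathbb E\|\hat X^{\sf avg}-X^*\|_F^2\lesssim\frac{\sigma^2d}n\big[n\wedge(1+\sqrt s)\big],\tag{4}$$
$$\frac1n\mathbb E\|\hat X^{\sf sdp}-X^*\|_F^2\lesssim\frac{\sigma^2d}n\big[d+s^{1/3}(d\log 2d)^{1/6}\big].\tag{5}$$
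*If $s\ge d^{5/2+\varepsilon}$ for some $\varepsilon>0$, then moreover*
$$\frac1n\mathbb E\|\hat X^{\sf sdp}-X^*\|_F^2\lesssim_\varepsilon\frac{\sigma^2d}n\,s^{1/3}\big[(d/\ell)^{1/6}+\log 2d\big].\tag{6}$$

The estimator $\hat X^{\sf sdp}$ need not be a Monge curve, although $\hat\Gamma$ is always anti-Monge. The proof of (5) and (6) applies unchanged to the nonconvex least-squares estimator over $\mathcal C_L$.

**Theorem 2.** *For all $n,d,L$ and $\sigma$,*
$$\mathcal R\gtrsim\frac{\sigma^2d}n\Big[n\wedge(1+\sqrt s)\wedge\big(d+s^{1/3}(d/\ell)^{1/6}\big)\Big].$$

The two theorems give the table of Section 1.2. The hard instances in its second and third lines have orthogonal increments. Those in the fourth have many more than $d$ increments, which are nearly orthogonal and are made acute by a small common drift.

### 2.2 Estimation with a known cone

For a closed convex acute cone $\mathcal K\subset\mathbb R^d$, let $\mathcal C_L(\mathcal K)$ consist of the curves in $\mathcal C_L$ with increments in $\mathcal K$. These sets are convex, and their union is $\mathcal C_L$.

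**Theorem 3.** *For every such $\mathcal K$ and every $X^*\in\mathcal C_L(\mathcal K)$, the projection $\hat X^{\mathcal K}$ of $Y$ onto $\mathcal C_L(\mathcal K)$ satisfies*
$$\frac1n\mathbb E\|\hat X^{\mathcal K}-X^*\|_F^2\lesssim\Big[\frac{\sigma^2d}n+\Big(\frac{\sigma^2dL}n\Big)^{2/3}\Big]\log 2d.$$

Hence no single cone accounts for the rates in Theorem 2. Provided the trivial bound $\sigma^2d$ is inactive, not knowing the cone multiplies the risk by at least $d^{1/3}$ when $s=d^2$ and by at least $d^{1/6}$ when $s=d^3$, up to logarithms.

## 3. Pre-Monge curve estimation

Let $\bar{\mathcal R}$ be the minimax risk when $X^*$ ranges over all row permutations of curves in $\mathcal C_L$.

**Theorem 4.** *For all $n,d,L$ and $\sigma$,*
$$\mathcal R+(\sigma^2\wedge L^2)\ \lesssim\ \bar{\mathcal R}\ \lesssim\ \mathcal R+\big((\sigma^2\log n)\wedge L^2\big).$$

The estimator behind the upper bound enumerates permutations. When $d\ge n$, singular value thresholding suffices. Indeed, the proof of [9, Theorem 5] bounds its squared error, with probability at least $1-e^{-d}$, by $C\sum_i(\sigma^2d\wedge\lambda_i^2)$, where the $\lambda_i$ are the singular values of $X^*$. By (8) below, $\sum_{i>k}\lambda_i^2\le2nL^2/k$. This gives the rate (4), which matches Theorem 2 for $d\ge n$. We do not know whether $\bar{\mathcal R}$ can be attained in polynomial time in general.

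## 4. Proofs

By scaling, we take $\sigma=1$ in Sections 4.1–4.8, so that $nL^2=ds$. If $G$ has $d$ columns and $V$ has at least $d$, then $\langle G,V\rangle$ is the sum of the $d$ diagonal entries of $G^\top V$. Therefore
$$\langle G,V\rangle\le\sqrt d\,\|G^\top V\|_F=\sqrt d\,\langle GG^\top,VV^\top\rangle^{1/2}.\tag{7}$$
This inequality transfers the noise to the Gram matrix, where the constraints are linear.

### 4.1 A structural lemma

Starting from $[n]$, split each interval $I$ with $|I|\ge2$ into a left part $I_-$ and a right part $I_+$ whose sizes differ by at most one. The Haar vectors
$$h_I=\sqrt{\frac{|I_-||I_+|}{|I|}}\Big(\frac{\mathbf 1_{I_+}}{|I_+|}-\frac{\mathbf 1_{I_-}}{|I_-|}\Big),$$
together with $\mathbf 1/\sqrt n$, form an orthonormal basis of $\mathbb R^n$.

We refer to depth $j$ as *level* $k=2^j$. It contains at most $k$ intervals that are split, each of size at most $2n/k$. Given $X$, let $V_k$ be the matrix whose rows are the vectors $X^\top h_I$ at level $k$, padded with zeros to have $k$ rows. Put
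$$\Lambda_k=L\sqrt{n/k}=\sqrt{ds/k}.$$

**Lemma 5.** *Let $X$ be a Monge curve of diameter at most $L$ in $\mathbb R^{d'}$, where $d'\ge d$.*

1. *The rows of all the $V_k$ lie in the convex cone generated by the increments of $X$. In particular, $V_kV_{k'}^\top\ge0$.*
2. *We have $\|V_k^\top\mathbf 1\|\le\Lambda_k$ and $\|V_kV_{k'}^\top\|_1\le\Lambda_k\Lambda_{k'}$.*
3. *If $v_i'$ consists of the first $d$ coordinates of row $i$ of $V_k$, then $\sum_i\|v_i'\|\le\sqrt d\,\Lambda_k$.*

*Proof.* The difference between the means of $X$ over $I_+$ and $I_-$ is an average of chords. Hence $X^\top h_I$ is a combination of the increments inside $I$ with coefficients in $[0,\sqrt{n/k}]$. This proves the first claim.

By (1), the norm of a nonnegative combination of increments is nondecreasing in each coefficient. The intervals of one level are disjoint, so $\|V_k^\top\mathbf 1\|\le\sqrt{n/k}\,\|x_n-x_1\|$. Since $\|V_kV_{k'}^\top\|_1=\langle V_k^\top\mathbf 1,V_{k'}^\top\mathbf 1\rangle$, the second claim follows.

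For the third, apply (7) to the matrix $G$ whose rows are unit vectors parallel to the $v_i'$, and use $\|GG^\top\|_\infty\le1$. ∎

### 4.2 Proof of Theorem 1

**Block averages.** By (1), the squared diameters of disjoint consecutive blocks sum to at most $L^2$. If $\bar X$ is obtained by averaging $X^*$ over $k\le n$ nearly equal blocks, it follows that
$$\|\bar X-X^*\|_F^2\le2nL^2/k=2ds/k.\tag{8}$$
The bias vanishes for $k=n$, and the variance is $kd$. This proves (4).

**The basic inequality.** Write $\hat\Gamma-\hat X^{\sf sdp}(\hat X^{\sf sdp})^\top=AA^\top$ with $A\in\mathbb R^{n\times n}$, and let $\tilde X=(\hat X^{\sf sdp},A)$. Its Gram matrix is $\hat\Gamma$, so $\tilde X$ is a Monge curve in $\mathbb R^{d+n}$ of diameter at most $L$. The optimal value of (3) equals $\|\tilde X-Y\|_F^2-\|Y\|_F^2$.

The pair $(X^*,X^*X^{*\top})$ is feasible. Hence $\Delta=\tilde X-X^*$ satisfies $\|\Delta\|_F^2\le2\langle Z,\Delta\rangle$. Expanding in the Haar basis gives
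$$\|\hat X^{\sf sdp}-X^*\|_F^2\le\|\Delta\|_F^2\le4\langle Z,\Delta\rangle-\|\Delta\|_F^2=T_0+\sum_kT_k,\tag{9}$$
where $T_0$ corresponds to the constant vector and
$$T_k=4\langle G_k,V_k-V_k^*\rangle-\|V_k-V_k^*\|_F^2 .$$
Here $V_k$, $V_k^*$ and $G_k$ are the coefficients of $\tilde X$, $X^*$ and $Z$. We pad $G_k$ with fresh Gaussian rows instead of zeros. This leaves $T_k$ unchanged and makes the $G_k\in\mathbb R^{k\times d}$ independent standard Gaussian matrices.

Since $T_k\le4\|G_k\|_F^2$, every $K\ge1$ satisfies
$$\mathbb E\Big[T_0+\sum_{k<K}T_k\Big]\lesssim dK.\tag{10}$$
The finer levels are controlled by three propositions, proved in Sections 4.3–4.5. The first produces the exponent $5/6$. The other two are needed for the sharp logarithm.

**Proposition 6.** *For every power of two $m$,*
$$\mathbb E\sum_{k\ge m}T_k\lesssim d^2+d\Big[\frac sm\Big(\sqrt{d\log 2m}+\log 2m\Big)\Big]^{1/2}.$$

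**Proposition 7.** *If $K\ge1\vee s^{1/3}$, then $\mathbb E\sum_{k>d^2K}T_k\lesssim dK$.*

**Proposition 8.** *Let $q\ge2$, $0<r\le1/(2q)$ and $0<\eta\le1$, and set $B=k^{3/q}e^{dq^2r^2}$. Then*
$$\mathbb ET_k\lesssim_q kdr+\Lambda_k\sqrt{d/r}+\Big[\frac{d^2}\eta+d\sqrt{kd}\,B+\Lambda_kd^{3/4}\eta^{1/4}B^{1/2}\Big].$$

**Proof of (6).** We may assume $\varepsilon\le1/2$. In this part, constants depend on $\varepsilon$. Set
$$\delta=\frac\varepsilon{100},\qquad q=\frac6\delta,\qquad\rho=\frac{\sqrt\delta}{2q}\sqrt{\frac\ell d},\qquad K=\Big(\frac s\rho\Big)^{1/3}\asymp s^{1/3}\Big(\frac d\ell\Big)^{1/6}.$$
The hypothesis gives $s\ge1$ and $d^{5/2}\le s^{1-\varepsilon/3}$. Consequently
$$1\le K\lesssim s^{2/5},\qquad d/K\lesssim s^{-\varepsilon/9}\ell^{1/6}\lesssim s^{-10\delta}.$$

Levels below $K$ are covered by (10). Consider next a level $k=xK$ with $1\le x\le d^2\wedge s^\delta$, so that $\Lambda_k^2=dK^2\rho/x$. Apply Proposition 8 with
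$$r=\rho\wedge(\rho^{1/3}/x),\qquad\eta=s^{-8\delta}.$$
The first two terms sum to
$$dK\Big[xr+\sqrt{\rho/(xr)}\Big]\le dK\big[2\rho^{1/3}+x^{-1/2}\big].$$
Since $k\lesssim s$ and $dq^2r^2\le\delta\ell/4$, we have $B\lesssim s^\delta$. The bracketed terms are therefore at most a constant times
$$dK\Big[\frac dKs^{8\delta}+\sqrt{\frac{xd}K}\,s^\delta+\ell^{1/4}s^{-3\delta/2}\Big]\lesssim dKs^{-\delta}.$$
The number of these levels is $O(\log 2d)$, and $\log 2d\lesssim s^\delta$. Their total contribution is thus
$$O\big(dK+dK\rho^{1/3}\log 2d\big)=O\big(dK+ds^{1/3}\log 2d\big).$$

If $d^2\le s^\delta$, the remaining levels contribute $O(dK)$ by Proposition 7. Otherwise, apply Proposition 6 with the least power of two $m>Ks^\delta$. As $m\lesssim s$ and $s/m\le K^2\rho s^{-\delta}$, they contribute at most a constant times
$$d^2+dK\big[s^{-\delta}\sqrt\ell\,\log(e+s)\big]^{1/2}\lesssim dK.$$
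Summing in (9) proves (6).

**Proof of (5).** For $s\ge d^3$, use (6) with $\varepsilon=1/2$. For $s\le d^3$, take a power of two $m\asymp1+s^{1/3}(d\log 2d)^{1/6}$. Then $\log 2m\lesssim\log 2d$ and $s\sqrt{d\log 2d}\lesssim m^3$. By (10) and Proposition 6, the expectation of (9) is $O(d^2+dm)$. ∎

### 4.3 Proof of Proposition 6

Stack the matrices of all levels $k\ge m$ into $G$, $V$ and $V^*$, and put $t=\|V-V^*\|_F$. Let $P$ be the orthogonal projection onto the column space of $V^*$, and let $Q=I-P$. The matrix $P$ is deterministic and has rank at most $d$, so $\mathbb E\|PG\|_F^2\le d^2$. Also $QV=Q(V-V^*)$, so $\|QV\|_F\le t$.

Let $M=QGG^\top Q-dQ$, with blocks $M_{kk'}$ indexed by levels. By Lemma 5,
$$\|G^\top QV\|_F^2=d\|QV\|_F^2+\langle M,VV^\top\rangle\le dt^2+\Xi,\qquad\Xi=\sum_{k,k'\ge m}\Lambda_k\Lambda_{k'}\|M_{kk'}\|_\infty .$$
Applying (7) to $QV$ gives
$$\langle G,V-V^*\rangle=\langle PG,V-V^*\rangle+\langle G,QV\rangle\le(\|PG\|_F+d)\,t+\sqrt{d\,\Xi}.$$
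Maximizing over $t$, we obtain
$$\sum_{k\ge m}T_k\le4(\|PG\|_F+d)^2+4\sqrt{d\,\Xi}.$$

The columns of $QG$ are i.i.d. $\mathcal N(0,Q)$. Each entry of $M$ is therefore a sum of $d$ independent centered products of two Gaussian variables of variance at most one. Bernstein's inequality and a union bound yield
$$\mathbb E\,\Xi\lesssim\sum_{k,k'\ge m}\frac{ds}{\sqrt{kk'}}\Big(\sqrt{d\log 2kk'}+\log 2kk'\Big)\lesssim\frac{ds}m\Big(\sqrt{d\log 2m}+\log 2m\Big),$$
because $k$ and $k'$ run over powers of two. Jensen's inequality completes the proof. ∎

### 4.4 Proof of Proposition 7

Let $k=xK$ with $x>d^2$, and put $\tau=\sqrt d+2\sqrt{\log x}$. Let $g_i$ be row $i$ of $G_k$, and let $b_i$ consist of the first $d$ coordinates of row $i$ of $V_k-V_k^*$. Then
$$4\langle g_i,b_i\rangle-\|b_i\|^2\le4(\|g_i\|-\tau)_+^2+4\tau\|b_i\|.$$
Gaussian concentration gives $\mathbb E(\|g_i\|-\tau)_+^2\le2x^{-2}$. Lemma 5 gives $\sum_i\|b_i\|\le2\sqrt d\,\Lambda_k\le2dK/\sqrt x$. Hence
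$$\mathbb ET_k\lesssim\frac Kx+dK\sqrt{\frac{d\log(ex)}x}.$$
The values of $x$ exceed $d^2$ and double at each level, so the sum is $O(dK)$. ∎

### 4.5 Proof of Proposition 8

We drop the index $k$. The proof of Proposition 6 used only the $\ell_1$ norm of $VV^\top$. We now also use the signs of its entries, by replacing $-GG^\top$ with a matrix that is bounded from below. The next lemma is proved in Section 4.6.

**Lemma 9.** *Under the assumptions of Proposition 8, there are a symmetric matrix $U$ and a number $\lambda\ge0$, both functions of $G$, such that all entries of $U$ are at least $-1/r$ and*
$$GG^\top\preceq\lambda I-U,\qquad\mathbb E\lambda\lesssim_q kr+d+\sqrt{kd}\,B.$$
*Moreover, for all fixed $\alpha,\beta\in\mathbb R^k$,*
$$\|\alpha^\top U\beta\|_{L^q}\lesssim_q\sqrt d\,e^{dq^2r^2}\|\alpha\|\|\beta\|.\tag{11}$$

We again project out $V^*$, but now need the projection to change each entry of $U$ only slightly. By Theorem 11, there is a deterministic diagonal matrix $\Omega$ with entries in $[0,1]$, at most $d/\eta$ of which differ from one, such that the projection $P$ onto the column space of $\Omega V^*$ has diagonal entries at most $\eta$.

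Let $Q=I-P$ and $t=\|V-V^*\|_F$. Then $\|Q\Omega V\|_F\le t$, and
$$V-V^*=(I-\Omega)(V-V^*)+P\Omega(V-V^*)+Q\Omega V.\tag{12}$$
The entries of $\Omega VV^\top\Omega$ are nonnegative and sum to at most $\Lambda^2$. With $\zeta=\|QUQ-U\|_\infty$, Lemma 9 therefore gives
$$\|G^\top Q\Omega V\|_F^2\le\lambda t^2-\langle QUQ,\Omega VV^\top\Omega\rangle\le\lambda t^2+(1/r+\zeta)\Lambda^2 .$$
Combining this with (7) and (12),
$$\langle G,V-V^*\rangle\le\Big(\|(I-\Omega)G\|_F+\|PG\|_F+\sqrt{d\lambda}\Big)t+\Lambda\sqrt{d(1/r+\zeta)}.$$
Maximizing over $t$ and taking expectations, we find
$$\mathbb ET_k\lesssim\frac{d^2}\eta+d\,\mathbb E\lambda+\Lambda\sqrt{d/r}+\Lambda\sqrt{d\,\mathbb E\zeta}.\tag{13}$$

Entry $(a,b)$ of $U-QUQ$ equals $(Pe_a)^\top U(Qe_b)+e_a^\top U(Pe_b)$, and $\|Pe_a\|^2=P_{aa}\le\eta$. Bounding the maximum of these $k^2$ entries by their $\ell_q$ norm and using (11),
$$\mathbb E\zeta\lesssim_q k^{2/q}\sqrt{\eta d}\,e^{dq^2r^2}\le\sqrt{\eta d}\,B.$$
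Substituting this and the bound on $\mathbb E\lambda$ into (13) proves the proposition. ∎

### 4.6 Proof of Lemma 9

**Construction.** Let $\mathsf M_z=\sum_{j\ge0}z^j\Phi_j$ be the Mehler kernel, recalled in the appendix. Define
$$u(g,g')=\frac{\mathsf M_{-r}(g,g')-1}r,\qquad\nu(g,g')=u(g,g')+\langle g,g'\rangle=\frac1r\sum_{j\ge2}(-r)^j\Phi_j(g,g').$$
Since $\mathsf M_{-r}$ is a density, $u\ge-1/r$. Both kernels have mean zero in each argument. The integral operator with kernel $\nu$ has norm $r$.

Put $y=(q-1)r\le1/2$. Hypercontractivity and (15) give
$$\|u\|_{L^q}^2\vee\|\nu\|_{L^q}^2\le\frac{(1-y^2)^{-d}-1}{r^2}\le\frac{e^{2dy^2}-1}{r^2}\le2q^2d\,e^{2dq^2r^2}.\tag{14}$$

Let $g_1,\dots,g_k$ be the rows of $G$. Let $U$ and $N$ have zero diagonals and off-diagonal entries $u(g_a,g_b)$ and $\nu(g_a,g_b)$ respectively. Then $GG^\top+U=N+\operatorname{diag}(\|g_a\|^2)$, so we may take
$$\lambda=\|N\|+\max_a\|g_a\|^2 .$$

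**Bilinear forms.** We have $\alpha^\top U\beta=\sum_b\sum_{a<b}c_{ab}\,u(g_a,g_b)$, where $c_{ab}=\alpha_a\beta_b+\alpha_b\beta_a$ and $\sum_{a<b} c_{ab}^2\le2\|\alpha\|^2\|\beta\|^2$. The inner sums are martingale differences in $b$. Each inner sum is in turn a sum of martingale differences in $a$, once $g_b$ has been revealed. Two applications of Theorem 13, followed by (14), prove (11).

**The operator norm.** Let $J\subset[k]$ be a uniformly random subset. The block $N_{J,J^c}$, padded with zeros, has mean $N/4$ over $J$. Hence $\mathbb E\|N\|\le4\max_J\mathbb E\|N_{J,J^c}\|$.

Fix $J$ and condition on $(g_b)_{b\notin J}$. The rows of $N_{J,J^c}$ are then i.i.d. Their second-moment matrix is the Gram matrix of the functions $\psi_b=\nu(\cdot,g_b)$ in Gaussian $L^2$, and its norm is $\|\sum_b\psi_b\otimes\psi_b\|$. Theorem 12 gives
$$\mathbb E\|N_{J,J^c}\|^2\lesssim k\,\mathbb E\Big\|\sum_{b\notin J}\psi_b\otimes\psi_b\Big\|+k\log(2k)\,\mathbb E\|N\|_\infty^2 .$$
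The operator $\mathbb E\,\psi_b\otimes\psi_b$ is the square of the integral operator of $\nu$, so it has norm $r^2$. A second application of Theorem 12 gives
$$\mathbb E\Big\|\sum_{b\notin J}\psi_b\otimes\psi_b\Big\|\lesssim kr^2+\log(2k)\,\mathbb E\max_b\|\psi_b\|^2 .$$
Both $\mathbb E\|N\|_\infty^2$ and $\mathbb E\max_b\|\psi_b\|^2$ are at most $k^{4/q}\|\nu\|_{L^q}^2$. Using $\log 2k\lesssim_qk^{2/q}$ and (14), we conclude that
$$\mathbb E\|N\|\lesssim_qkr+\sqrt{kd}\,B.$$
Finally, $\mathbb E\max_a\|g_a\|^2\lesssim d+\log 2k\lesssim d+\sqrt{kd}\,B$. ∎

### 4.7 Proof of Theorem 2

Constant curves show that $\mathcal R\gtrsim d/n$. The other bounds are obtained by moving every second vertex of a polygon. For an integer $k\in[n]$, put $h^2=c_0k/n$, where $c_0\le1/100$ is a sufficiently small universal constant.

**Lemma 10.** *Let $\mathcal H$ contain at least half of $\{\pm1\}^{k\times m}$. Suppose that there are vectors $u_1,\dots,u_k\in\mathbb R^d$ with $2\|\sum_iu_i\|\le L$, and matrices $W^0$ and $(W^H)_{H\in\mathcal H}$ in $\mathbb R^{k\times d}$, such that for all $H,H'\in\mathcal H$:*

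1. *the $2k$ vectors $u_i\pm w_i$, where $w_i$ are the rows of $W^H$, have pairwise nonnegative inner products;*
2. *$\|W^H-W^{H'}\|_F\ge h\|H-H'\|_F$ and $\|W^H-W^0\|_F^2\le2h^2km$.*

*Then $\mathcal R\gtrsim km/n$.*

*Proof.* In view of the bound $d/n$, we may assume $km\ge100$. The polygon starting at the origin with successive increments $u_1+w_1,\ u_1-w_1,\ u_2+w_2,\dots,\ u_k-w_k$ is a Monge curve of diameter at most $L$. Deleting or repeating vertices preserves this property.

Define $X^H\in\mathcal C_L$ by repeating each vertex $2\sum_{j<i}u_j+u_i+w_i$ exactly $b=\lfloor n/k\rfloor$ times, and filling the remaining rows with the endpoint $2\sum_ju_j$. Define $X^0$ from $W^0$ by the same formula.

A Hamming ball of radius $km/4$ contains at most a fraction $e^{-km/8}$ of the cube. Greedy selection therefore yields at least $e^{km/8}/2$ elements of $\mathcal H$ that pairwise satisfy $\|H-H'\|_F^2\ge km$. For these,
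$$\|X^H-X^{H'}\|_F^2\ge bh^2km\ge c_0km/2.$$
The Kullback–Leibler divergence between the laws of $Y$ under $X^H$ and $X^0$ is at most $bh^2km\le c_0km$. Fano's inequality proves the claim. ∎

Suppose first that $d\ge3$, and let $m=\lfloor d/3\rfloor$.

**Orthogonal increments.** Let $1\le k\le n\wedge\sqrt s\wedge m$ and $a=L/(2\sqrt k)$. Let $\mathcal H$ consist of the sign matrices with $\|H\|\le C\sqrt m$. For a large universal $C$, this is at least half of the cube [16, Theorem 4.4.5]. For small $c_0$,
$$h^2\|H\|^2\le C^2c_0kL^2/s\le a^2.$$
In $\mathbb R^k\oplus\mathbb R^m\oplus\mathbb R^k\subset\mathbb R^d$, set
$$u_i=(ae_i,0,0),\qquad W^H=\big(0,\ hH,\ (a^2I-h^2HH^\top)^{1/2}\big),\qquad W^0=(0,0,aI).$$
The vectors $u_1,\dots,u_k,w_1,\dots,w_k$ are orthogonal and have norm $a$. Hence the $u_i\pm w_i$ are orthogonal, and $2\|\sum_iu_i\|=L$.

The first part of condition 2 is immediate. The second follows by applying $(a-\sqrt{a^2-z})^2\le z$ to the eigenvalues $z$ of $h^2HH^\top$. Thus $\mathcal R\gtrsim kd/n$.

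**Nearly orthogonal increments.** Let $1\le k\le n\wedge\sqrt s\wedge s^{1/3}(d/\ell)^{1/6}$, and put
$$\tau=m\wedge2\sqrt{m\log 2k}\lesssim\sqrt{d\ell}.$$
Let $\mathcal H$ consist of the sign matrices whose rows satisfy $|\langle H_i,H_j\rangle|\le\tau$ for $i\ne j$. By Hoeffding's inequality, this is at least three quarters of the cube. Fix $F\in\mathcal H$. In $\mathbb R\oplus\mathbb R^m\oplus\mathbb R^m\subset\mathbb R^d$, set
$$u_i=h(\sqrt{2\tau},F_i,0),\qquad w_i=h(0,0,H_i),\qquad W^0=0.$$
The inner products in condition 1 are $h^2\big(2\tau+\langle F_i,F_j\rangle\pm\langle H_i,H_j\rangle\big)$. They are nonnegative both for $i\ne j$ and for $i=j$. Condition 2 is immediate. Moreover,
$$\Big\|\sum_iu_i\Big\|^2\le h^2(3\tau k^2+km)\lesssim\frac{c_0}n\big(k^3\sqrt{d\ell}+k^2d\big)\le\frac{2c_0ds}n=2c_0L^2 .$$
For small $c_0$, Lemma 10 again gives $\mathcal R\gtrsim kd/n$.

Take the largest admissible $k$ in each construction, whenever one exists. Together with the bound $d/n$, this gives
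$$\mathcal R\gtrsim\frac dn\Big[1+(n\wedge\sqrt s\wedge d)+\big(n\wedge\sqrt s\wedge s^{1/3}(d/\ell)^{1/6}\big)\Big],$$
which implies the theorem for $d\ge3$.

For $d\le2$, apply Lemma 10 with $m=1$, $k\le n\wedge s^{1/3}$, the full cube, $u_i=he_1$, $w_i=hH_ie_1$ and $W^0=0$. This yields $\mathcal R\gtrsim[1+(n\wedge s^{1/3})]/n$, as required. ∎

### 4.8 Proof of Theorem 3

Inequalities (9) and (10) and Proposition 7 hold with $\hat X^{\mathcal K}$ in place of $\tilde X$. By Lemma 5, the rows $v_i$ of $V_k$ lie in $\mathcal K$.

Let $\Pi$ be the projection onto $\mathcal K$, let $g\sim\mathcal N(0,I_d)$, and fix $r\in(0,1]$. Let $w\in\mathbb R^d$ minimize
$$\mathbb E\|\Pi(g-w)\|^2+r^2\|w\|^2.$$
Denote the minimum by $f$, and write $p(g)=\Pi(g-w)$. The gradient of $\|\Pi(\cdot)\|^2$ is $2\Pi(\cdot)$, so optimality gives $\mathbb Ep=r^2w$. Since $\langle p,g-w\rangle=\|p\|^2$, it follows that $\mathbb E\langle p,g\rangle=f$.

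Let $a_j$ be the squared $L^2$ norm of the degree-$j$ Hermite component of $p$. Then $a_0=r^4\|w\|^2$ and $a_1=\|\mathbb E\,pg^\top\|_F^2\ge f^2/d$. Let $g'$ be a standard Gaussian vector having correlation $-r$ with $g$. Because $\mathcal K$ is acute,
$$0\le\mathbb E\langle p(g),p(g')\rangle=\sum_j(-r)^ja_j\le r^4\|w\|^2-\frac{rf^2}d+r^2\,\mathbb E\|p\|^2=r^2f-\frac{rf^2}d.$$
Hence $f\le rd$. In particular, $\mathbb E\|p\|^2\le rd$ and $\|w\|^2\le d/r$.

Every $v\in\mathcal K$ satisfies $\langle g-w-p(g),v\rangle\le0$. For the rows $g_i$ of $G_k$, this gives
$$\langle g_i,v_i-v_i^*\rangle\le\langle p(g_i),v_i-v_i^*\rangle+\langle w,v_i\rangle+\langle p(g_i)-g_i,v_i^*\rangle.$$
Sum over $i$, complete the square in $v_i-v_i^*$, and take expectations. By Lemma 5,
$$\mathbb ET_k\le4k\,\mathbb E\|p\|^2+4(1+r^2)\|w\|\Lambda_k\le4kdr+8\Lambda_k\sqrt{d/r}.$$

Let $K=1\vee s^{1/3}$. For each of the $O(\log 2d)$ levels with $K\le k\le d^2K$, the choice $r=K/k$ gives $\mathbb ET_k\le12dK$. All other levels contribute $O(dK)$, by (10) and Proposition 7. ∎

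### 4.9 Proof of Theorem 4

Clearly $\bar{\mathcal R}\ge\mathcal R$. Every matrix with rows in $\{0,(\sigma\wedge L)e_1\}$ is a pre-Monge curve of diameter at most $L$. Choosing the rows independently and uniformly from these two values gives Bayes risk $\gtrsim\sigma^2\wedge L^2$.

For the upper bound, the overall mean has risk at most $L^2+\sigma^2d/n\lesssim L^2+\mathcal R$. It remains to achieve $\mathcal R+\sigma^2\log n$.

Draw an independent copy $Z'$ of $Z$. The matrices $Y^\pm=Y\pm\sigma Z'$ are independent observations of $X^*$ with noise variance $2\sigma^2$. By scaling and the inclusion $\mathcal C_{L/\sqrt2}\subset\mathcal C_L$, the minimax risk over $\mathcal C_L$ at this variance is at most $2\mathcal R$.

For each permutation $\pi$, compute from $Y^+$ an estimator $A_\pi$ whose risk is at most $3\mathcal R$ when $\pi$ is a correct order. Let $\hat A$ be the candidate closest to $Y^-$, and let $A$ be the candidate closest to $X^*$. Put
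$$S=\max_\pi\frac{\langle Y^--X^*,A_\pi-A\rangle}{\|A_\pi-A\|_F},\qquad\text{with } 0/0=0.$$
Since $\|\hat A-A\|_F\le2\|\hat A-X^*\|_F$, the choice of $\hat A$ implies
$$\|\hat A-X^*\|_F^2\le\|A-X^*\|_F^2+4S\|\hat A-X^*\|_F.$$
Hence $\|\hat A-X^*\|_F^2\le2\|A-X^*\|_F^2+16S^2$. Given $Y^+$, the variable $S$ is a maximum of $n!$ centered Gaussian variables of variance at most $2\sigma^2$. Therefore $\mathbb ES^2\lesssim\sigma^2n\log n$. ∎

## Appendix A. Existing results

**Theorem 11** (Cohen et al. [4, Lemma 1]). *Let $A\in\mathbb R^{k\times d}$ and $\eta>0$. There is a diagonal matrix $\Omega$ with diagonal entries in $[0,1]$, at most $d/\eta$ of which differ from one, such that the orthogonal projection onto the column space of $\Omega A$ has all diagonal entries at most $\eta$.*

**Theorem 12** (Rudelson [15]). *Independent square-integrable random vectors $\phi_1,\dots,\phi_k$ in a separable Hilbert space satisfy*
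$$\mathbb E\Big\|\sum_i\phi_i\otimes\phi_i\Big\|\lesssim\Big\|\sum_i\mathbb E\,\phi_i\otimes\phi_i\Big\|+\log(2k)\,\mathbb E\max_i\|\phi_i\|^2 .$$

This form follows by symmetrization and the Cauchy–Schwarz inequality from Rudelson's bound for fixed vectors and random signs,
$$\mathbb E\Big\|\sum_i\pm\,\phi_i\otimes\phi_i\Big\|\lesssim\sqrt{\log 2k}\,\max_i\|\phi_i\|\,\Big\|\sum_i\phi_i\otimes\phi_i\Big\|^{1/2}.$$
The logarithm involves $k$ because the vectors span at most $k$ dimensions.

**Theorem 13** (Burkholder [3], combined with Minkowski's inequality). *For $q\ge2$, martingale differences $\xi_i$ satisfy $\|\sum_i\xi_i\|_{L^q}^2\lesssim_q\sum_i\|\xi_i\|_{L^q}^2$.*

**Mehler's formula and hypercontractivity** [10, 13]. Let $(h_\alpha)$ be the orthonormal Hermite polynomials on $\mathbb R^d$, and let $\Phi_j(g,g')=\sum_{|\alpha|=j}h_\alpha(g)h_\alpha(g')$. Thus $\Phi_0=1$ and $\Phi_1(g,g')=\langle g,g'\rangle$. For $|z|<1$, the kernel $\mathsf M_z=\sum_jz^j\Phi_j$ is the density of a pair of $z$-correlated standard Gaussian vectors with respect to an independent pair. Counting multi-indices gives
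$$\sum_jz^j\|\Phi_j\|_{L^2}^2=(1-z)^{-d}.\tag{15}$$
The function $\Phi_j$ lies in the Hermite component of degree $2j$ on $\mathbb R^{2d}$. For $q\ge2$, hypercontractivity therefore gives
$$\Big\|\sum_jc_j\Phi_j\Big\|_{L^q}^2\le\sum_j(q-1)^{2j}c_j^2\|\Phi_j\|_{L^2}^2 .$$
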